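# Multi-Level Wavelet Correlation of Linear Mixtures: Sharp Stability in Bernstein's Theorem and Near-Optimal Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper linear mixtures of independent sources can be independent only if the sources are Gaussian. We determine how much observable dependence is forced by non-Gaussianity, with no moment or smoothness assumptions. First, if the distribution function of $m$ orthogonal mixtures, with no zero coefficient, is within $\varepsilon$ of the product of its marginals, then the sources are within $O(\varepsilon^{1/m})$ of Gaussians in Kolmogorov distance. The exponent is optimal. In particular, the exact order of stability of Bernstein's theorem in the uniform metric is $\varepsilon^{1/2}$. Second, for the Haar Multi-level Wavelet Mapping Correlation (MWMC) with regularizer $\kappa$, the exact order at correlation $r$ is $r\log(1/r)+\sqrt{\kappa r}$. Variance normalization therefore removes the square root. As a result, an MWMC permutation test detects mixtures of strength $\tau$ and non-Gaussianity $\delta$ from $(\tau\delta)^{-2}$ samples up to logarithms, which is optimal among all tests. The classical distribution-function tests need at least order $\delta^{-4}$ samples.

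## Introduction

Deciding whether uncorrelated variables are independent is a central step in independent component analysis (Comon 1994) and in linear causal discovery (Shimizu et al. 2006). Both rest on a theorem of Kac (1939) and Bernstein (1941) and its extensions: if $X_1,X_2$ are independent, and so are $X_1+X_2$ and $X_1-X_2$, then $X_1,X_2$ are Gaussian with equal variances. Data can only certify approximate independence, in a criterion that can be estimated. So we need to know how large such a criterion must be when the sources are at a given distance from Gaussian.

The original form of this question calls two variables $\varepsilon$-independent if their distribution function is uniformly within $\varepsilon$ of the product of its marginals (Hoang Huu Nhu 1968). Under moment assumptions, the early bound on the Kolmogorov distance to a Gaussian was of order $(\log(1/\varepsilon))^{-1/2}$; see the survey of Lukacs (1977). Meshalkin (1968) obtained $\varepsilon^{1/3}$, also under moment assumptions. This is the best exponent we know of for that formulation.

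Later results mostly change the criterion. Klebanov and Yanushkyavichyus (1986) proved a sharp linear bound in the uniform distance between characteristic functions, and Mahvari and Kramer (2023) extended it to vectors. Recent work treats entropy (El Fartass, Gavalakis, and Kontoyiannis 2026) and quantum states (Briët et al. 2026). Closeness of distribution functions does not imply closeness in these senses. Sokol, Maathuis, and Falkeborg (2014) did use distribution functions. They found an $n^{-1/2}$ identifiability threshold for Gaussians contaminated in one fixed direction, and asked about finite samples and general sources.

On the testing side, Ren et al. (2023) introduced MWMC, the largest correlation between wavelet mappings of two variables, with a constant $\kappa$ added to the variances. Related multiscale tests are due to Ma and Mao (2019) and Zhang (2019). Ren et al. single out uncorrelated but dependent variables with a weak signal as one of the hardest cases, and they build their benchmark on the sum and difference of two sources. Their type II error bound depends on the population MWMC, whose size in this case was left unknown.

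In this work, we find the sharp answer for both criteria. Our contributions are as follows:

- We prove that the exact stability exponent in the uniform metric is $1/m$ for $m$ mixtures, and hence $1/2$ in Bernstein's theorem, for arbitrary source distributions.
- We determine the stability modulus of MWMC up to constants, simultaneously for all $\kappa\in[0,1]$. It passes from $\sqrt r$ at $\kappa=1$ to $r\log(1/r)$ at $\kappa=0$.
- We show that an MWMC permutation test with explicit parameters is minimax optimal on two-source mixtures, up to logarithms, in both the mixing strength and the non-Gaussianity. The test uses no knowledge of the model.
- We show that every test based on a fixed continuous seminorm of the rank process needs polynomially more samples.

We first fix notation and state the stability results. We then analyze the test and compare it with others. All proofs are in the Appendix.

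## Preliminaries

### The Mixture Model

Let $X=(X_1,\dots,X_m)$, $m\ge2$, have independent real coordinates. We observe

$$U=OX,\qquad O\text{ orthogonal},\qquad \min_{i,j}|O_{ji}|\ge\tau>0. \tag{1}$$

If the sources have equal finite variances, the coordinates of $U$ are uncorrelated. We do not assume that any moment exists. Bernstein's setting is $m=2$, $\tau=2^{-1/2}$. For $m=2$, a small entry of $O$ means that each output receives only a weak signal from one source.

For a signed measure $\mu$ on $\mathbb R$, put $\|\mu\|_K=\sup_x|\mu(-\infty,x]|$.

**Definition 1.** (Non-Gaussianity and Uniform Dependence).

$$\delta(X)=\inf_{a\in\mathbb R^m,\ \sigma\ge0}\ \max_i\|P_{X_i}-N(a_i,\sigma^2)\|_K,\qquad \Delta(U)=\sup_{u\in\mathbb R^m}\Big|F_U(u)-\prod_jF_{U_j}(u_j)\Big|.$$

Point masses count as Gaussians with $\sigma=0$. A bound on $\delta$ says that all sources are nearly Gaussian with one common variance.

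### Wavelet Analysis

A *dyadic system of depth $l$* for a law on $\mathbb R$ is a nested sequence of partitions of $\mathbb R$, indexed by levels $0\le j\le l$, into $2^j$ intervals of probability $2^{-j}$. A continuous law has one of infinite depth, given by its quantiles. The empirical law of $2^N$ distinct points has one of depth $N$.

For an interval $I$ of level $i<l$, the Haar wavelet $\psi_I$ equals $1$ on the left child of $I$, $-1$ on the right child, and $0$ elsewhere. It has mean $0$ and variance $2^{-i}$.

**Definition 2.** (MWMC). *For a law on $\mathbb R^2$ whose marginals have dyadic systems of depth $l\le\infty$, and for $\kappa\in[0,1]$,*

$$\rho_{l,\kappa}=\sup_{I,J\text{ of levels}<l}\frac{|\mathrm{Cov}(\psi_I(U_1),\psi_J(U_2))|}{\sqrt{\mathrm{Var}\,\psi_I(U_1)+\kappa}\,\sqrt{\mathrm{Var}\,\psi_J(U_2)+\kappa}}.$$

This is the criterion of Ren et al. (2023) with the Haar wavelet on the quantile scale. The levels of $I$ and $J$ may differ, and an empty supremum is $0$. For $0<r\le1/2$ we write

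$$\omega_\kappa(r)=r\log(1/r)+\sqrt{\kappa r}.$$

## Dependence Forced by Non-Gaussianity

### An Intermediate Criterion

Let $\mathcal C$ consist of the intersections of at most $\max(m,4)$ open or closed half-spaces of $\mathbb R^m$, together with $\emptyset$ and $\mathbb R^m$. For a law $P$, let $\tilde P$ be the product of its marginals, and set

$$\eta(P)=\sup_{S\in\mathcal C}|P(S)-\tilde P(S)|,\qquad\eta(U)=\eta(P_U).$$

The main analytic step is to show that this quantity controls $\delta$ linearly.

**Lemma 1.** *In model (1), $\delta(X)\le C_{m,\tau}\,\eta(U)$.*

**Lemma 2.** *If $m=2$, then $\tau\delta(X)\le C\eta(U)$ with an absolute constant $C$.*

Next we pass from polyhedra to dyadic cells. A *cell of level $j$* is a product of $m$ intervals of level $j$. Part (a) below is a level-by-level form of the classical comparison between box discrepancy and convex discrepancy (Niederreiter and Wills 1975).

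**Lemma 3.** *Let the marginals of a law $P$ on $\mathbb R^m$ have dyadic systems of finite depth $l$.*

*(a) If $e_j$ is the maximum of $|P(Q)-\tilde P(Q)|$ over cells $Q$ of level $j$, then*

$$\eta(P)\le C_m\Big(2^{-l}+\sum_{j=1}^l2^{j(m-1)}e_j\Big).$$

*(b) If $m=2$, $0<r\le1/2$ and $l\ge\lfloor\log_2(1/r)\rfloor$, then, with an absolute constant $C$,*

$$\eta(P)\le C\,(1+\rho_{l,\kappa}/r)\,\omega_\kappa(r).$$

### Sharp Moduli

Combining the lemmas with matching examples gives our two main results. In both, $O$ is any fixed matrix satisfying (1), and the supremum is over vectors $X$ with independent coordinates.

**Theorem 1.** (Stability in the Uniform Metric). *For all $0<\varepsilon\le1$,*

$$c_{m,\tau}\,\varepsilon^{1/m}\le\sup\{\delta(X):\Delta(OX)\le\varepsilon\}\le C_{m,\tau}\,\varepsilon^{1/m}.$$

*For $m=2$ one can take $C_{2,\tau}=C/\tau$ with $C$ absolute.*

**Theorem 2.** (Stability under MWMC). *Let $m=2$, and restrict to $X$ for which $OX$ has continuous marginals. For all $\kappa\in[0,1]$ and $0<r\le1/2$,*

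$$c_\tau\,\omega_\kappa(r)\le\sup\{\delta(X):\rho_{\infty,\kappa}(OX)\le r\}\le\frac C\tau\,\omega_\kappa(r),$$

*where $C$ is absolute and $c_\tau>0$ depends only on $\tau$.*

The difference between the two theorems has a simple source. An oscillation of a source density at scale $\delta$ moves its distribution function by order $\delta$. After mixing, it moves the probability of a $\delta\times\delta$ square by only order $\delta^2$. Dividing by the two standard deviations restores the order $\delta$. The logarithm appears because many scales can contribute at once.

**Corollary 1.** (Wrong Causal Direction). *Let $y=bx+e$ with $b\neq0$, where $x,e$ are independent, continuously distributed and of finite variance. Let $X$ be the standardized pair $(x,e)$, let $q=\mathrm{corr}(x,y)$, and put $z=\delta(X)\min(|q|,\sqrt{1-q^2})$. If $z>0$, then $y$ and the population residual of the linear regression of $x$ on $y$ satisfy*

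$$\rho_{\infty,0}\ge c\,z/\log(2/z),$$

*where $c>0$ is absolute.*

## Permutation Tests for MWMC

### Notations and Definitions

Now let $m=2$, and suppose $U$ has continuous marginals. We observe $n\ge16$ independent copies of $U$. After discarding fewer than half of them, we may assume that $n$ is a power of two. Set

$$r_n=\sqrt{(\log n)/n},\qquad l=\lfloor\log_2(1/r_n)\rfloor.$$

Let $T_0$ be $\rho_{l,\kappa}$ of the empirical law.

**Procedure:** Draw $B$ independent uniform permutations of the first coordinates, and recompute the statistic to get $T_1,\dots,T_B$. Reject independence if

$$p=\frac1{B+1}\sum_{b=0}^B\mathbf 1\{T_b\ge T_0\}\le\alpha.$$

**Type I error:** Under independence, $T_0,\dots,T_B$ are exchangeable, so the rejection probability is at most $\alpha$.

### Bound on Type II Error

**Theorem 3.** (Bound on Type II Error). *There is an absolute constant $C$ such that, if $B\ge1/\alpha-1$ and $\tau\delta(X)\ge C\omega_\kappa(r_n)$, then*

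$$P(\text{Type II error})\le(B+1)/n.$$

*The same holds if $U_1$ and $U_2$ are observed through unknown strictly monotone functions. For $\kappa\le r_n$, the condition holds whenever*

$$n\ge C'(\tau\delta)^{-2}\log^3\frac2{\tau\delta},$$

*where $C'$ is absolute.*

## Algorithm

**Algorithm 1: Rank-based Haar MWMC test**

**Input:** $n$ pairs, level $\alpha$, permutation number $B$, regularizer $\kappa$.

1. Sort each coordinate and divide its ranks into $2^l$ equal blocks.
2. For the original pairing and each permuted pairing, form the $2^l\times2^l$ table of counts.
3. Apply the Haar transform to its rows and then its columns, and take the largest coefficient normalized as in Definition 2.
4. Reject if $p\le\alpha$.

**Computational Complexity:** Each table has at most $n$ entries. The total time is $O(n\log n+Bn)$.

**Parameter Selection:** Theorem 3 prescribes about $\frac12\log_2n$ levels and allows $\kappa=0$. Neither choice depends on the sources or on $O$.

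## Performance Evaluation

Our comparisons are theoretical.

### Comparison with All Tests

**Theorem 4.** (Minimax Lower Bound). *There is an absolute $c>0$ with the following property. Let $O$ be a $2\times2$ orthogonal matrix whose smallest absolute entry is $\tau>0$. Let $0<d\le c$ and $n\le c(\tau d)^{-2}$. Then there are sources with smooth densities, unit variances and $\delta(X)\ge d$, against which every level-$\alpha$ test of independence has power at most $\alpha+1/10$.*

Thus the sample size in Theorem 3 is optimal up to the factor $\log^3$.

### Comparison with Fixed Criteria

Let $R_k,S_k$ be the ranks of the two coordinates of observation $k$. The rank process is

$$D_n(s,t)=\frac1n\sum_k\mathbf 1\{R_k\le ns,\ S_k\le nt\}-\frac{\lfloor ns\rfloor\lfloor nt\rfloor}{n^2}.$$

Let $\mathbb W$ be the continuous centered Gaussian process on $[0,1]^2$ with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$.

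**Theorem 5.** (Lower Bound for Fixed Criteria). *Let $\Lambda$ be a seminorm on bounded measurable functions on $[0,1]^2$, with $\Lambda\le C\|\cdot\|_\infty$ and $\Lambda(\mathbb W)$ not almost surely zero. Fix $O$, $B$ and $\alpha$, and let $d_n>0$ satisfy $nd_n^4\to0$. Then there are sources with $\delta(X^{(n)})\ge d_n$ for all large $n$, against which the permutation test based on $\Lambda(D_n)$ has limiting power at most $\alpha$.*

This covers the supremum and $L^2$ criteria (Hoeffding 1948; Blum, Kiefer, and Rosenblatt 1961) and the $L^1$ criterion (Schweizer and Wolff 1981). It also covers the Haar criterion itself when $l$ is held fixed, or when all levels are used with a fixed $\kappa>0$. At $d_n=n^{-1/3}$, for instance, all these tests are asymptotically powerless, while Algorithm 1 with $\kappa=0$ has type II error $O(1/n)$.

## Conclusion

We determined the exact order of the dependence that non-Gaussianity forces in orthogonal mixtures, both in the uniform metric and under MWMC. For two sources, normalizing across a growing number of levels lowers the sample size from at least $\delta^{-4}$ to the optimal $\delta^{-2}$, up to logarithms.

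The constant in Lemma 1 comes from compactness and is not explicit. Gaussian measurement noise of equal variance is covered, because it can be absorbed into the sources, with $\delta$ then referring to the noisy sources. Non-Gaussian measurement noise and non-monotone links, both present in the experiments of Ren et al. (2023), are not covered.

## Appendix

Write $\gamma,\varphi,\Phi$ for the standard normal law, density and distribution function. The letter $Z$ denotes a standard Gaussian variable or vector, independent of everything else. The quantities $\delta(X)$ and $\eta(OX)$ are unchanged by translating $X$ or multiplying it by a positive scalar.

### Four Elementary Facts

**(F1)** If $\mu$ has total mass zero, then $|\mu(I)|\le2\|\mu\|_K$ for every interval $I$. Integrating over level sets gives
$$\Big|\int g\,d\mu\Big|\le2\|\mu\|_K\sup g$$
for every bounded $g\ge0$ whose upper level sets are intervals.

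**(F2)** Replacing $X$ by $X+tZ$ does not increase $\eta(U)$ or $\Delta(U)$. Indeed, it convolves both $P_U$ and $\tilde P_U$ with $N(0,t^2I)$, and both classes of test sets are translation invariant.

**(F3)** $\delta(X)\le4\liminf_{t\downarrow0}\delta(X+tZ)$.

Since $\delta\le1$, we may assume that the lower limit $d$ is less than $1/4$. Take nearly optimal Gaussians along a sequence attaining $d$. By tightness of $X+tZ$, they eventually give mass at least $1/4$ to a fixed bounded interval. Their parameters are therefore bounded, and a subsequence converges. Passing to the limit at common continuity points of the distribution functions gives $\delta(X)\le d$.

**(F4)** (Esseen-type smoothing.) If $P,Q$ are laws and $Q$ has density at most $1$, then
$$\|P-Q\|_K\le2\|(P-Q)*N(0,\ell^2)\|_K+8\ell.$$

Let $D=\|P-Q\|_K$, and take a point where $|F_P-F_Q|>D-\epsilon$. By monotonicity of $F_P$, the function $\pm(F_P-F_Q)$, with the appropriate sign, is at least $D-\epsilon-4\ell$ on an adjacent interval of length $4\ell$. Since $P(|Z|\le2)\ge0.95$, its smoothed value at the midpoint is at least $0.9D-\epsilon-4\ell$. This proves the claim.

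### Proof of Lemma 1

Constants here depend on $m$ and $\tau$. We first prove a local statement.

*Claim. There are $\delta_0,C_0>0$ such that, for sources with densities, $\delta(X)\le\delta_0$ implies $\delta(X)\le C_0\eta(U)$.*

Otherwise there is a sequence of models (1) with $0<\delta\to0$ and $\eta/\delta\to0$. We suppress its index, and assume that the matrices $O$ converge. A law with a density is at distance at least $1/2$ from every point mass. So the nearly optimal Gaussians are nondegenerate, and after translation and scaling,
$$\|P_{X_i}-\gamma\|_K\le2\delta\quad\text{for all }i. \tag{2}$$

**Step 1: A local limit theorem below scale $\delta$.** We show that there are $\ell=o(\delta)$ such that each $X_i+\ell Z$ converges to $\gamma$ in total variation.

Let $\tilde U\sim\tilde P_U$ and $\tilde X=O^{\mathsf T}\tilde U$. Testing on half-spaces gives
$$\|P_{X_i}-P_{\tilde X_i}\|_K\le\eta. \tag{3}$$
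The characteristic functions $f_i$ of $X_i$ and $\tilde f_i$ of $\tilde X_i$ satisfy
$$\tilde f_i(t)=\prod_{j,k}f_k(O_{ji}O_{jk}t). \tag{4}$$
There are $m^2\ge4$ factors, and each coefficient has absolute value in $[\tau^2,1-\tau^2]$. Iterating such an identity is a standard device in stability proofs for Bernstein's theorem (Klebanov and Yanushkyavichyus 1986).

Integration by parts on $[-L,L]$ and (3) give
$$|f_i(t)-\tilde f_i(t)|\le P(|X_i|\ge L)+P(|\tilde X_i|\ge L)+(2+2L|t|)\eta.$$
Both laws converge weakly to $\gamma$, and $\eta=o(\delta)$. Hence, for each fixed $M$,
$$\sup_{|t|\le M/\delta}|f_i(t)-\tilde f_i(t)|\to0. \tag{5}$$

Fix $\epsilon\in(0,1/2)$, and choose $T$ with $e^{-\tau^4T^2/2}<\epsilon$. Eventually all $|f_k|\le\epsilon$ on $\tau^2T\le|t|\le T$, and the supremum in (5) is at most $\epsilon/2$. Suppose all $|f_k|\le\epsilon$ on $\tau^2T\le|t|\le T'$, where $T'\ge T$. Then (4) gives
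$$|f_i(t)|\le\epsilon^4+\epsilon/2\le\epsilon\qquad\text{for }T'<|t|\le\min\{T'/(1-\tau^2),\,M/\delta\}.$$
By induction,
$$|f_k(t)|\le\epsilon\quad\text{for all }k\text{ and }\tau^2T\le|t|\le M/\delta. \tag{6}$$

Fix $b>0$ and put $\ell=b\delta$. By (2) and (F1), the density of $X_k+(\ell/2)Z$ is at most $1+4/b$. Plancherel's theorem and a change of variable give
$$\int|f_k(ct)|^2e^{-\ell^2t^2/4}\,dt\le C_b:=2\pi\tau^{-2}(1+4/b)\qquad(\tau^2\le|c|\le1).$$
Apply Cauchy–Schwarz to two factors of (4). On $T<|t|\le M/\delta$, bound a third factor by (6). On $|t|>M/\delta$, use $e^{-\ell^2t^2/4}\le e^{-b^2M^2/4}$. This yields
$$\int_{|t|>T}|\tilde f_i(t)|e^{-\ell^2t^2/2}\,dt\le C_b\big(\epsilon+e^{-b^2M^2/4}\big).$$
On $[-T,T]$, $\tilde f_i(t)e^{-\ell^2t^2/2}$ converges uniformly to $e^{-t^2/2}$. Since $\epsilon$ and $M$ are arbitrary, it converges in $L^1(\mathbb R)$.

So the density of $\tilde X_i+\ell Z$ converges uniformly to $\varphi$. By (3) and (F1), the density of $X_i+\ell Z$ differs from it by at most $\eta/\ell\to0$. Scheffé's lemma gives convergence in total variation. This holds for every fixed $b$, and therefore for some sequence $b\to0$.

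**Step 2: Compactness of the normalized errors.** With this $\ell$, put
$$Y=X+\ell Z,\qquad V=OY,\qquad\mu_i=P_{Y_i}-\gamma,\qquad\nu_j=P_{V_j}-\gamma.$$
Eventually $\|\mu_i\|_K\le2\delta+O(\ell^2)\le3\delta$. Replacing the summands of $V_j$ by Gaussians one at a time gives
$$\|\nu_j\|_K\le3m\delta,\qquad\|\nu_j\|_{TV}\le\sum_i\|\mu_i\|_{TV}\to0.$$

Expand $\tilde P_V=\bigotimes_j(\gamma+\nu_j)$ on a set $S\in\mathcal C$. In a term with at least two signed factors, integrate one of them first. The sections of $S$ are intervals, so this costs at most $6m\delta$, and the second signed factor contributes $o(1)$. (This product estimate is as in Sokol, Maathuis, and Falkeborg 2014, Lemma A.1.) Since $\eta(V)\le\eta=o(\delta)$, we get, uniformly in $S$,
$$P(V\in S)=\gamma^{\otimes m}(S)+\sum_j\int g_{j,S}\,d\nu_j+o(\delta). \tag{7}$$
Here $g_{j,S}(u)=P(G\in S\mid G_j=u)$ for a standard Gaussian vector $G$. Marginals of log-concave functions are log-concave (Prékopa 1973), so (F1) applies to $g_{j,S}$.

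Fix $i\ne k$ and an interval $J$, and take
$$S=\{v:(O^{\mathsf T}v)_i\in J,\ |(O^{\mathsf T}v)_k|\le1\}.$$
The left side of (7) equals $(\gamma+\mu_i)(J)\cdot(\gamma+\mu_k)[-1,1]$, and $\gamma^{\otimes m}(S)=\gamma(J)\gamma[-1,1]$. Hence, uniformly in $J$,
$$\frac{|\mu_i(J)|}\delta\le C\Big(\gamma(J)+\max_j\sup_ug_{j,S}(u)\Big)+o(1). \tag{8}$$

Let $W=O^{\mathsf T}G$. We bound $g_{j,S}$ in two ways.

- Given $G_j$, the variable $W_i$ is normal with variance $1-O_{ji}^2\ge\tau^2$. So $g_{j,S}\le|J|/\tau$.
- The centered normal variable $R=W_i-(O_{ji}/O_{jk})W_k$ is independent of $G_j$ and has variance at most $1+\tau^{-2}$. If $J\subset\{|x|\ge L\}$, then $G\in S$ forces $|R|\ge L-1/\tau$. So $g_{j,S}\le P(|R|\ge L-1/\tau)$.

Consider the functions $x\mapsto\mu_i(-\infty,x]/\delta$. They are bounded by $3$. By (8), their increments are at most $C|x-x'|+o(1)$. Also by (8), the upper limit of their suprema over $|x|\ge L$ tends to $0$ as $L\to\infty$. The Arzelà–Ascoli argument gives a subsequence along which
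$$\mu_i(-\infty,\cdot\,]/\delta\to A_i\quad\text{uniformly on }\mathbb R, \tag{9}$$
where each $A_i$ is Lipschitz and vanishes at $\pm\infty$.

**Step 3: Identification of the limit.** Along a further subsequence, the bounded functions $\nu_j(-\infty,\cdot\,]/\delta$ converge weak-* in $L^\infty$ to functions $B_j$.

Let $\zeta\in C_c^\infty(\mathbb R^m)$. Orthants belong to $\mathcal C$, so integrating by parts in every coordinate gives
$$\int\zeta(Ox)\bigotimes_i(\gamma+\mu_i)(dx)-\int\zeta(u)\bigotimes_j(\gamma+\nu_j)(du)=O(\eta).$$
The two purely Gaussian terms cancel. Every term with at least two signed factors is $O(\delta^2)$, by integration by parts in two of those variables. Divide by $\delta$, pass to the limit, and divide by the standard Gaussian density on $\mathbb R^m$. With $O$ now the limit matrix, we obtain the identity of distributions
$$\sum_ih_i(x_i)=\sum_j\tilde h_j(u_j),\qquad u=Ox,\quad h_i=A_i'/\varphi,\quad\tilde h_j=B_j'/\varphi.$$

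For $j\ne k$, applying $\partial_{u_j}\partial_{u_k}$ gives
$$\sum_iO_{ji}O_{ki}\,h_i''(x_i)=0.$$
Differentiating in $x_i$ shows that each $h_i''$ is a constant $d_i$. The same equation says that $O\,\mathrm{diag}(d)\,O^{\mathsf T}$ is a diagonal matrix $\mathrm{diag}(d')$. Thus $O_{ji}d_i=d_j'O_{ji}$ for all $i,j$, and all $d_i$ equal one number $2v$. Since $\int h_i\varphi=0$, there are numbers $a_i$ with
$$h_i(x)=a_ix+v(x^2-1),\qquad A_i(x)=-(a_i+vx)\varphi(x).$$

The law $Q_i=N(\delta a_i,(1+\delta v)^2)$ has distribution function $\Phi+\delta A_i+O(\delta^2)$, uniformly on $\mathbb R$. So (9) gives $\|P_{Y_i}-Q_i\|_K=o(\delta)$. Smoothing $Q_i$ at scale $\ell$ changes it by $O(\ell^2)$. Now (F4) gives $\|P_{X_i}-Q_i\|_K=o(\delta)$ for every $i$. The $Q_i$ have a common variance, so this contradicts the definition of $\delta$. The Claim follows.

**Step 4: From local to global.** We use a continuity argument of a kind familiar in stability theory; West and Larocca (2026) is a recent instance. If $C_0\eta(U)\ge\delta_0$, the lemma follows from $\delta\le1$.

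Otherwise, let $d(t)=\delta(X+tZ)$. This function is continuous on $(0,\infty)$, because $t\mapsto N(0,t^2)$ is continuous in total variation. Also $d(t)=\delta(X/t+Z)\to0$ as $t\to\infty$. By the Claim and (F2), it never equals $\delta_0$. Hence $d(t)<\delta_0$, and so $d(t)\le C_0\eta(U)$, for all $t>0$. Fact (F3) completes the proof. ∎

### Proof of Lemma 2

After changing signs and reordering coordinates, $O$ is a rotation by an angle $\theta\in(0,\pi/4]$ with $\sin\theta\ge\tau$. Let $X'$ be an independent copy of $X$, let $U'=OX'$, and let $\Pi$ be the law of $(X,X')$.

For laws on $\mathbb R^4$, let $d_{\mathcal C}$ be the largest difference on intersections of at most four half-spaces. This distance is invariant under invertible linear maps. Taking sections gives
$$d_{\mathcal C}(P_U\otimes P_U,\tilde P_U\otimes\tilde P_U)\le2\eta(U).$$

Let $\mathsf T$ be the linear map of $(X,X')$ that exchanges $U_2$ and $U_2'$. This exchange preserves $\tilde P_U\otimes\tilde P_U$, so $d_{\mathcal C}(\mathsf T\Pi,\Pi)\le4\eta(U)$. The map $\mathsf S$ that exchanges $X_2$ and $X_2'$ preserves $\Pi$.

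Both maps fix $X+X'$. On $X-X'$ they act as reflections in two lines at angle $\theta$. Hence $\mathsf M=(\mathsf{TS})^k$ fixes $X+X'$ and rotates $X-X'$ by $\pm2k\theta$. Choose $k=\lceil\pi/(6\theta)\rceil$. Then $2k\theta\in[\pi/3,2\pi/3]$ and $k\le\pi/(3\tau)$. The matrix $\mathsf M$ is orthogonal, with entries
$$\tfrac12(1\pm\cos2k\theta),\qquad\pm\tfrac12\sin2k\theta,$$
all of absolute value at least $1/4$.

The triangle inequality gives $d_{\mathcal C}(\mathsf M\Pi,\Pi)\le4k\eta(U)$. In particular, corresponding marginals differ by at most this amount on intervals. Since $\Pi$ is a product, replacing its four marginals one at a time gives $\eta(\mathsf M\Pi)\le20k\eta(U)$. Lemma 1 with $m=4$ now yields
$$\delta(X)\le\delta(X,X')\le20\,C_{4,1/4}\,k\,\eta(U)\le C\eta(U)/\tau.\qquad∎$$

### Proof of Lemma 3

(a) Fix $S\in\mathcal C$. Call a cell *cut* if it meets both $S$ and its complement. We claim that at most $K2^{j(m-1)}$ cells of level $j$ are cut, where $K=m2^m$.

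In a cut cell, choose $z\notin S$. By convexity there is $w\ne0$ with $w\cdot(y-z)\le0$ on $S$. Label the cell by a vector $e\in\{\pm1\}^m$ with $e_iw_i\ge0$ for all $i$. A cell whose index is obtained by adding a positive integer multiple of $e$ lies in $\{w\cdot(y-z)>0\}$, and so misses $S$. Thus each diagonal of the index grid in direction $e$ contains at most one cut cell labelled $e$. There are at most $m2^{j(m-1)}$ such diagonals, which proves the claim.

Decompose $S$ into the maximal cells of level at most $l$ contained in it, and a remainder. A maximal cell of level $j\ge1$ has a cut parent, so there are at most $2K2^{j(m-1)}$ of them. The cell of level $0$ has no discrepancy. The remainder lies in the cut cells of level $l$, whose total mass under either $P$ or $\tilde P$ is at most $K2^{l(m-1)}(2^{-lm}+e_l)$. Adding these bounds proves (a).

(b) An interval $I$ of level $j$, with ancestors $I_i$ at levels $i<j$, has Haar expansion
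$$\mathbf 1_I=2^{-j}+\sum_{i<j}\pm2^{i-j}\psi_{I_i}.$$
Moreover,
$$\sum_{i<j}2^{i-j}\sqrt{2^{-i}+\kappa}\le\sqrt{2^{-j}+\kappa}\,\sum_{i<j}2^{(i-j)/2}\le\sqrt{6(2^{-j}+\kappa)}.$$
Therefore $e_j\le6\rho_{l,\kappa}(2^{-j}+\kappa)$. Part (a), applied at any depth $l'\le l$, gives
$$\eta(P)\le C\big(2^{-l'}+(l'+\kappa2^{l'})\rho_{l,\kappa}\big).$$
Take $l'=\lfloor-\log_2\max(r,\sqrt{\kappa r})\rfloor$, which lies in $[0,l]$. Each of $2^{-l'}$, $l'r$ and $\kappa2^{l'}r$ is at most $C\omega_\kappa(r)$. ∎

### Proofs of Theorems 1 and 2

**Upper bounds.** For continuous marginals, inclusion–exclusion gives $e_j\le2^m\Delta$. If $\Delta\le\varepsilon$, Lemma 3(a) gives
$$\eta\le C_m(2^{-l}+2^{l(m-1)}\varepsilon).$$
Choose $2^{-l}$ within a factor of two of $\varepsilon^{1/m}$, and apply Lemma 1, or Lemma 2 if $m=2$. For general sources, apply this to $X+tZ$ and use (F2) and (F3). The upper bound of Theorem 2 follows from Lemma 2 and Lemma 3(b).

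**A family of examples.** Constants below may depend on $m$ and $\tau$. Let $X_2,\dots,X_m$ be standard normal, and let $X_1$ have density $(1+h)\varphi$, where
$$h(x)=\sum_\lambda b_\lambda\sin(\lambda x),\qquad b_\lambda\ge0,\qquad\sum_\lambda b_\lambda\le1.$$
For intervals $I_1,\dots,I_m$,
$$P\Big(U\in\prod_jI_j\Big)-\prod_j\gamma(I_j)=\sum_\lambda b_\lambda\,\mathrm{Im}\prod_j\int_{I_j}e^{\mathrm i\lambda O_{j1}u}\varphi(u)\,du. \tag{10}$$
Each integral has modulus at most $\min\{\gamma(I_j),2/(\tau\lambda)\}$, where the second bound comes from integration by parts. Taking all but one interval equal to $\mathbb R$ gives
$$|P(U_j\in I)-\gamma(I)|\le\gamma(I)\sum_\lambda b_\lambda e^{-\tau^2\lambda^2/2}. \tag{11}$$

We also have, for every $t>0$,
$$\delta(X)\ge\min\Big\{\frac1{10},\ \frac14\Big(2\int_0^th\varphi-t^2\Big)\Big\}. \tag{12}$$
To see this, consider a candidate common variance $\sigma^2$. If $\sigma<1/2$, testing on $[a_2-1,a_2+1]$ shows that $N(a_2,\sigma^2)$ is at distance at least $1/10$ from $P_{X_2}$. If $\sigma\ge1/2$, the density of $N(a_1,\sigma^2)$ is $1$-Lipschitz. The second difference $F(t)-2F(0)+F(-t)$ of its distribution function is then at most $t^2$. For $X_1$, this second difference equals $2\int_0^th\varphi$. This proves (12).

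**One frequency.** Take $h(x)=\sin(\lambda x)$ and $t=\pi/\lambda$. For all large $\lambda$, (10)–(12) give
$$\delta(X)\ge c/\lambda,\qquad\Delta(U)\le C\lambda^{-m}. \tag{13}$$
Choosing $\lambda=C'\varepsilon^{-1/m}$ with $C'$ large proves the lower bound of Theorem 1.

For $m=2$, every Haar covariance is at most $16\Delta$ in absolute value. So, for $\kappa>0$, we have $\rho_{\infty,\kappa}\le16\Delta/\kappa$. Choosing $\lambda=C'/\sqrt{\kappa r}$ gives $\rho_{\infty,\kappa}\le r$ and $\delta\ge c\sqrt{\kappa r}$.

**Many frequencies.** Let $m=2$. For a large integer $L$, take
$$s=4^{-L},\qquad h(x)=s\sum_{j=L}^{2L-1}2^j\sin(2^jx),\qquad t=\tfrac{2\pi}3\,2^{-L}.$$
The coefficients sum to less than $1$. Each frequency $\lambda=2^j$ satisfies $\cos\lambda t=-1/2$. Integrating by parts,
$$\int_0^t\lambda\sin(\lambda x)\varphi(x)\,dx\ge\varphi(0)+\tfrac12\varphi(t)-\int_0^t|\varphi'|=\tfrac32\varphi(t)\ge\tfrac13.$$
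Since $t^2\le5s$, (12) gives $\delta(X)\ge csL$ for large $L$.

For intervals $I,J$ of positive length, put $p=\sqrt{\gamma(I)\gamma(J)}$. By (10),
$$|P(U\in I\times J)-p^2|\le sp\sum_j\min\Big\{2^jp,\ \frac4{\tau^2\,2^jp}\Big\}\le Csp.$$
By (11), the marginal probabilities of intervals have relative error at most $Cs$, which is at most $1/2$ for large $L$. Consequently,
$$|\mathrm{Cov}(\mathbf 1_I(U_1),\mathbf 1_J(U_2))|\le Cs\sqrt{P(U_1\in I)P(U_2\in J)}.$$
A Haar covariance is a signed sum of four such covariances, so $\rho_{\infty,\kappa}\le\rho_{\infty,0}\le Cs$.

Choosing $L=\lceil\log_4(C'/r)\rceil$ with $C'$ large gives $\rho_{\infty,\kappa}\le r$ and $\delta\ge cr\log(1/r)$. The better of the two examples proves the lower bound of Theorem 2. ∎

### Proof of Corollary 1

The standardized $y$ equals $qX_1+\sqrt{1-q^2}X_2$, and the standardized residual equals $\sqrt{1-q^2}X_1-qX_2$. This is model (1). Let $\rho=\rho_{\infty,0}$. It is positive by Theorem 2, and we may assume $\rho\le1/2$. Theorem 2 gives
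$$z\le C\rho\log(1/\rho)\le C\sqrt\rho.$$
Hence $\log(1/\rho)\le C'\log(2/z)$, and substituting this in the first inequality proves the corollary. ∎

### Proof of Theorem 3

Consider a uniformly permuted sample. Let $I,J$ be intervals of levels less than $l$, with empirical masses $p,q$. Their empirical Haar covariance is $1/n$ times a signed sum of four counts. Each count $N$ is hypergeometric with mean $npq/4$, and the four means cancel.

Hoeffding's (1963) comparison of sampling with and without replacement allows Bernstein's inequality:
$$P\big(|N-\mathbf EN|>\sqrt{2t\,\mathbf EN}+t\big)\le2e^{-t}.$$
There are fewer than $4^l\le n$ pairs $(I,J)$, and $\sqrt{pq}\ge2^{-l}\ge r_n$. Take $t=3\log n$. With probability at least $1-8n^{-2}\ge1-1/n$,
$$T_b\le4\sqrt{t/(2n)}+4t/(nr_n)\le17r_n. \tag{14}$$

Now let $P_n$ be the empirical law of the original sample. The class $\mathcal C$ has finite VC dimension. By the inequality of Vapnik and Chervonenkis (1971), with probability at least $1-1/n$,
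$$\sup_{S\in\mathcal C}|P_n(S)-P_U(S)|\le C_1r_n,$$
where $C_1$ is absolute. This also controls both marginals on intervals, so $\eta(U)\le\eta(P_n)+3C_1r_n$.

If $T_0\le17r_n$ on this event, Lemma 3(b) gives $\eta(P_n)\le C_2\omega_\kappa(r_n)$. Lemma 2 then gives $\tau\delta(X)\le C_3\omega_\kappa(r_n)$, which is false when $C>C_3$. Therefore, with probability at least $1-(B+1)/n$, $T_0$ exceeds every permuted statistic. In that case the p-value is $1/(B+1)\le\alpha$.

Strictly monotone maps preserve or reverse ranks, and neither operation changes the statistic. Finally, $\omega_\kappa(r_n)\le Cn^{-1/2}\log^{3/2}n$ for $\kappa\le r_n$, which gives the stated sample size. ∎

### Proof of Theorem 4

After changing signs and reordering, $X_1=U_1\cos\theta-U_2\sin\theta$ with $\sin\theta=\tau$ and $0<\theta\le\pi/4$. Fix a nonzero $h\in C_c^\infty((1,2))$ with $|h|\le1$ and $\int x^kh\varphi=0$ for $k=0,1,2$. For $0<a\le1/2$, let $X_1$ have density $(1+ah)\varphi$, and let $X_2\sim\gamma$. Both have mean zero and unit variance.

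Suppose a Gaussian law is within $\epsilon\le1/20$ of $P_{X_1}$. Its distribution function is then within $\epsilon$ of $\Phi$ at $0$ and at $1$. Its mean and standard deviation are therefore $O(\epsilon)$ and $1+O(\epsilon)$, so it is within $C\epsilon$ of $\gamma$. Since $\|P_{X_1}-\gamma\|_K$ is a fixed positive multiple of $a$, we get $\delta(X)\ge c_1a$.

Let $P_0$ be the product law with density $(1+ah(u_1))\varphi(u_1)\varphi(u_2)$. For a standard Gaussian vector $G$,
$$\chi^2(P_U\|P_0)\le2a^2\,\mathbf E\big[h(G_1\cos\theta-G_2\sin\theta)-h(G_1)\big]^2\le Ca^2\tau^2.$$
Relative entropy is at most $\chi^2$. By Pinsker's inequality, the total variation distance between the two $n$-sample laws is at most $Ca\tau\sqrt n$. Take $a=d/c_1$. If $c$ is small enough, then $a\le1/2$ and this distance is at most $1/10$. ∎

### Proof of Theorem 5

Use (13) with $\lambda$ a small fixed multiple of $1/d_n$. For large $n$, this gives $\delta\ge d_n$ and $\Delta\le Cd_n^2=o(n^{-1/2})$. Transform both marginals to be uniform. The joint distribution function is then $st+o(n^{-1/2})$, uniformly. Let $H_n$ be the empirical distribution function.

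For a VC class of sets, the empirical process of a row-wise i.i.d. array converges to the Brownian bridge of the limit law when the variance semimetrics converge uniformly (van der Vaart and Wellner 1996, Section 2.8.3). This applies to quadrants here. Hence $\sqrt n(H_n(s,t)-st)$ has the same limit as under independence. Expanding the product of the marginals gives
$$\sqrt n\,\big(H_n(s,t)-H_n(s,1)H_n(1,t)\big)\Rightarrow\mathbb W.$$
The process $\sqrt nD_n$ is this process evaluated at marginal empirical quantiles, which converge uniformly to the identity. Thus $\sqrt n\Lambda(D_n)\Rightarrow\Lambda(\mathbb W)$, both here and under independence.

The permuted rank pairings are independent, uniform, and independent of the original pairing. So the $B+1$ rescaled statistics converge jointly to independent copies of $\Lambda(\mathbb W)$.

This law has no atoms. Indeed, $r\mapsto P(\Lambda(\mathbb W)\le r)$ is positive on $(0,\infty)$, since a centered Gaussian law on $C([0,1]^2)$ charges every ball about $0$. It is log-concave (Borell 1974), and hence continuous there. The subspace $\{\Lambda=0\}$ has probability zero by the Gaussian zero–one law and our assumption.

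The rank of the original statistic is therefore asymptotically uniform, and the power tends to $\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$. ∎
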